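\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The Null Space Property of Dynamical Systems under Adversarial Attacks: A Second-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the identification of a linear system from a single trajectory that is attacked at some time instants. Feng, Yalcin, and Lavaei proved that, under Gaussian excitation and linear feedback attacks, the data satisfy a null space property with high probability if the number of attacks is at most of the order of the square root of the horizon. We give a short proof of this theorem from first principles. The data are correlated with the signs of their innovations, and Chebyshev's inequality is applied once. No small-ball estimate, covering argument, or exponential concentration inequality is needed. The proof gives explicit constants and allows the number of attacks to grow linearly with the horizon, which is the best possible order.
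\end{abstract}

\section{INTRODUCTION}

A few large disturbances can ruin the least-squares estimate of a linear time-invariant (LTI) system. A natural remedy, studied in \cite{FL}, is to minimize the sum of the norms of the residuals. The paper \cite{FYL} has analyzed this estimator through a null space property (NSP), which says that every change of the system matrices is more visible at the clean times than at the attacked times. The recovery guarantees follow from NSP by the triangle inequality. The difficulty lies in showing that a trajectory has this property, because the samples are dependent and infinitely many perturbations must be handled at once.

In this paper, we give a simpler proof of the main probabilistic result of that work, \cite[Theorem~3]{FYL}. It asserts NSP when the set $S$ of attack times satisfies $|S|^2<h|S^c|$. The original proof bounds the state Gramians, verifies a block martingale small-ball condition by the Paley--Zygmund inequality, imports the covering argument of \cite{SMTJR}, and converts the resulting singular value estimates into NSP. We replace this chain with the second moment of a single martingale, and need only $|S|<h|S^c|$.

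Several later works treat related models. The papers \cite{YZLA} and \cite{KL1} have established exact recovery when attacks occur at random times with a constant probability, so a linear number of attacks is not new in that setting. Their analyses use sub-Gaussian concentration, and \cite{KL1} passes from one direction to all directions by covering the sphere. The recent paper \cite{RT} studies corrupted observations of the states by means of bounds on suprema of random processes.

The closest arguments known to us bound the Gram matrix by splitting each sample into a predictable part and an innovation, as in \cite{JP} and \cite[Lemma~4]{KL2}. We use the same splitting. The proof in \cite{KL2} already avoids coverings. It controls two matrix martingales with exponential inequalities and a stopping time. The Gram matrix, however, is quadratic in the data, and the passage from its eigenvalues to NSP is what produces the condition on $|S|^2$ in \cite{FYL}. We work with a matrix that is linear in the samples, with bounded weights. Second moments then suffice, and the sum of norms in NSP is bounded directly.

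The ingredients are classical. Correlating regressors with an auxiliary signal is the instrumental variable method \cite{SS}. Certifying NSP by an approximate inverse is the idea behind the verifiable conditions of \cite{JN}. The correlation of a Gaussian signal with its sign goes back to \cite{Bussgang} and underlies one-bit compressed sensing \cite{PV}. Our contribution is to combine them, with the signs of the innovations as the instruments. No result from these works is used in the proofs.

Sections~\ref{sec:notation} and \ref{sec:problem} fix the notation and the problem. For completeness, Sections~\ref{sec:noiseless} and \ref{sec:noisy} recall the two deterministic guarantees of \cite{FYL} and correct a converse stated there. The main result does not depend on them. Section~\ref{sec:nsp} gives a sufficient condition for NSP, and Section~\ref{sec:prob} applies it to obtain the main theorem. All proofs appear in the appendix.

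\section{NOTATIONS}\label{sec:notation}

We write $\norm{\cdot}_2$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\sigma_{\min}$, $\sigma_{\max}$ for the extreme singular values. If $V$ has columns $v_0,\dots,v_{T-1}$, then $\norm{V}_{2,col}=\sum_t\norm{v_t}_2$, and $V_I$ consists of the columns indexed by $I$. Complements of index sets are taken in $\{0,\dots,T-1\}$. The set of differences of two elements of $\calD$ is $\calD\ominus\calD$. The pair $(x,u)$ stands for the stacked column vector, and $\operatorname{sign}(\cdot)$ acts entrywise.

\section{PROBLEM FORMULATION}\label{sec:problem}

The states $x_t\in\bR^n$ and the inputs $u_t\in\bR^m$ obey
\begin{equation*}
x_{t+1}=\bar Ax_t+\bar Bu_t+\bar d_t,\qquad t=0,\dots,T-1,
\end{equation*}
where $\bar A$, $\bar B$, and $\bar D=[\bar d_0,\dots,\bar d_{T-1}]$ are unknown. Given a set $\calD\subseteq\bR^{n\times T}$ that contains $\bar D$, the estimator solves
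\begin{equation}\label{eq:est}
\begin{aligned}
\min_{A,\,B,\,D\in\calD}\quad&\norm{D}_{2,col}\\
\text{s.t.}\quad&x_{t+1}=Ax_t+Bu_t+d_t,\quad 0\le t<T.
\end{aligned}
\end{equation}
Let $q=n+m$, $z_t=(x_t,u_t)\in\bR^q$, and $Z=[z_0,\dots,z_{T-1}]$. The set of attack times is denoted by $S$.

\begin{definition}[\cite{FYL}]
For $c>0$ and $\calR\subseteq\bR^{n\times T}$, the matrix $Z$ satisfies the $(c,S,\calR)$-NSP if
\begin{equation}\label{eq:nsp}
\sum_{t\in S}\norm{\Theta z_t}_2<c\sum_{t\in S^c}\norm{\Theta z_t}_2
\end{equation}
for every nonzero $\Theta\in\bR^{n\times q}$ with $-\Theta Z\in\calR$.
\end{definition}

We say that $Z$ is $c$-NSP if \eqref{eq:nsp} holds for every nonzero $\Theta$. This implies the $(c,S,\calR)$-NSP for all $\calR$.

\section{THE NOISELESS CASE}\label{sec:noiseless}

When the disturbance vanishes at the clean times, NSP gives exact recovery.

\begin{theorem}[\cite{FYL}]\label{thm:exact}
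If $\bar D_{S^c}=0$ and $Z$ satisfies the $(1,S,\calD\ominus\calD)$-NSP, then $(\bar A,\bar B,\bar D)$ is the only solution of \eqref{eq:est}.
\end{theorem}

\begin{remark}
In \cite[Theorem~1]{FYL}, the converse is also asserted, with $S$ the support of $\bar D$. That direction is false. Take $n=m=1$, $T=4$, $\calD=\bR^{1\times4}$, $\bar A=\bar B=0$, $x_0=1$, inputs $0,0,0,1$, and $\bar D=[1,-1,0,0]$. The states are $1,1,-1,0,0$, and the objective is
\begin{equation*}
|1-A|+|1+A|+|A|+|B|\ge2+|A|+|B|.
\end{equation*}
Hence the ground truth is the only solution. Yet for $S=\{0,1\}$, $c=1$, and $\Theta=[1,0]$, inequality \eqref{eq:nsp} reads $2<1$. The usual necessity of NSP concerns the recovery of \emph{all} disturbances supported on $S$, with the regressors held fixed \cite{Bako,FR}.
\end{remark}

\section{THE NOISY CASE}\label{sec:noisy}

When the clean times carry noise, the error is controlled by that noise alone.

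\begin{theorem}[\cite{FYL}]\label{thm:error}
If $Z$ has full row rank and satisfies the $(c,S,\calD\ominus\calD)$-NSP with $c<1$, then every solution $(\hat A,\hat B,\hat D)$ of \eqref{eq:est} obeys
\begin{equation*}
\norm{[\hat A-\bar A,\hat B-\bar B]}_F\le2\,\frac{1+c}{1-c}\,\frac{\norm{\bar D_{S^c}}_{2,col}}{\sigma_{\min}(Z)}.
\end{equation*}
\end{theorem}

\section{SATISFACTION OF NSP}\label{sec:nsp}

The next lemma reduces \eqref{eq:nsp}, for all $\Theta$ at once, to one scalar inequality. It asks for bounded vectors whose correlation with the clean samples is close to an invertible matrix.

\begin{lemma}\label{lem:cert}
Let $J\subseteq S^c$, let $s_t\in\bR^q$ satisfy $\norm{s_t}_2\le1$ for $t\in J$, and let $\Lambda\in\bR^{q\times q}$. Define
\begin{equation*}
M=\sum_{t\in J}(z_ts_t^\top-\Lambda),\qquad
Y=\norm{M}_F+\frac1c\sum_{t\in S}\norm{z_t}_2.
\end{equation*}
If $Y<|J|\,\sigma_{\min}(\Lambda)$, then $Z$ is $c$-NSP.
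\end{lemma}

The vectors $s_t$ are used only in the analysis, so they may depend on unobserved quantities.

\section{A PROBABILISTIC MODEL}\label{sec:prob}

We adopt the model of \cite[Assumptions~2 and 3]{FYL}. The independence and the finite second moment of $x_0$, which are used in the proofs of Lemmas~4 and 5 there, are stated explicitly.

\begin{assumption}\label{ass:input}
The vectors $x_0,u_0,e_0,u_1,e_1,\dots$ are independent, with $\bE\norm{x_0}_2^2<\infty$, $u_t\sim N(0,\sigma^2\mathbf I_m)$, and $e_t\sim N(0,\epsilon^2\mathbf I_n)$, where $\sigma,\epsilon>0$.
\end{assumption}

\begin{assumption}\label{ass:attack}
The set $S$ and the matrices $P,Q$ are deterministic. The disturbance is $\bar d_t=Px_t+Qu_t+e_t$ for $t\in S$ and $\bar d_t=e_t$ for $t\notin S$.
\end{assumption}

As in \cite{FYL}, let
\begin{align*}
\alpha_{\max}&=\max\{\sigma_{\max}(\bar A),\sigma_{\max}(\bar A+P)\},\\
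\beta_{\max}&=\max\{\sigma_{\max}(\bar B),\sigma_{\max}(\bar B+Q)\}.
\end{align*}
For $\alpha_{\max}<1$, define the positive constants $K,\lambda,\kappa$ by
\begin{gather*}
K^2=\bE\norm{x_0}_2^2+\frac{m\sigma^2\beta_{\max}^2+n\epsilon^2}{1-\alpha_{\max}^2}+m\sigma^2,\\
\lambda=\sqrt{\frac{2}{\pi q}}\,\min(\epsilon,\sigma),\qquad\kappa=\frac K\lambda\ge1.
\end{gather*}
None of them depends on $S$ or $T$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:input} and \ref{ass:attack} hold and $\alpha_{\max}<1$. Given $c>0$ and $\eta\in(0,1)$, set
\begin{equation*}
N=\frac{8\kappa^2}{\eta},\qquad h=\frac{c\sqrt\eta}{4\kappa}.
\end{equation*}
If $|S|<h|S^c|$ and $|S^c|>N$, then $Z$ is $c$-NSP with probability at least $1-\eta$.
\end{theorem}

Since $|S|\le|S|^2$, this contains \cite[Theorem~3]{FYL}, which assumes $|S|^2<h|S^c|$ and gives probability $1-3\eta$.

\begin{remark}
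The linear order is optimal. Let $\Theta$ have a single nonzero entry, which selects the first input coordinate. Then \eqref{eq:nsp} becomes $\sum_{t\in S}|u_{t,1}|<c\sum_{t\in S^c}|u_{t,1}|$. By the law of large numbers, the probability of this event tends to zero if $|S^c|\to\infty$ and $|S|\ge c'|S^c|$ for a fixed $c'>c$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} requires of order $1/\eta$ clean samples. So does the proof in \cite{FYL} whenever $S\neq\emptyset$, because its constant $h$ is of order $\eta$. The bounds of \cite{YZLA,KL1}, for their models, depend logarithmically on $1/\eta$. We do not claim to improve on them, or to obtain the best dependence on the dimension.
\end{remark}

\section{CONCLUSION}

For a contractive LTI system with Gaussian excitation and linear feedback attacks, NSP follows from a bound on the second moments of the states and the orthogonality of martingale differences. The signs of the innovations supply one certificate that serves all perturbations, and this certificate tolerates a constant fraction of attacked times. It would be useful to have an equally short argument for marginally stable systems, where the second moments grow with time.

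\begin{thebibliography}{99}

\bibitem{FL} H.~Feng and J.~Lavaei, ``Learning of dynamical systems under adversarial attacks,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2021.

\bibitem{FYL} H.~Feng, B.~Yalcin, and J.~Lavaei, ``Learning of dynamical systems under adversarial attacks -- null space property perspective,'' arXiv:2210.01421, 2022.

\bibitem{SMTJR} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{Proc. Conf. Learning Theory}, 2018.

\bibitem{YZLA} B.~Yalcin, H.~Zhang, J.~Lavaei, and M.~Arcak, ``Exact recovery for system identification with more corrupt data than clean data,'' arXiv:2305.10506, 2023.

\bibitem{KL1} J.~Kim and J.~Lavaei, ``Prevailing against adversarial noncentral disturbances: Exact recovery of linear systems with the $l_1$-norm estimator,'' arXiv:2410.03218, 2024.

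\bibitem{RT} A.~K. Ruwanpathirana and H.~Tyagi, ``RobustLDS: Learning linear dynamical systems under adversarial corruptions,'' arXiv:2610.11906, 2026.

\bibitem{JP} Y.~Jedra and A.~Proutiere, ``Minimal expected regret in linear quadratic control,'' arXiv:2109.14429, 2021.

\bibitem{KL2} J.~Kim and J.~Lavaei, ``Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes,'' arXiv:2603.27586, 2026.

\bibitem{SS} T.~S\"oderstr\"om and P.~Stoica, \emph{Instrumental Variable Methods for System Identification}. Springer, 1983.

\bibitem{JN} A.~Juditsky and A.~Nemirovski, ``On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization,'' \emph{Math. Program.}, vol.~127, 2011.

\bibitem{Bussgang} J.~J. Bussgang, ``Crosscorrelation functions of amplitude-distorted Gaussian signals,'' MIT Research Laboratory of Electronics, Tech. Rep.~216, 1952.

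\bibitem{PV} Y.~Plan and R.~Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{Bako} L.~Bako, ``On a class of optimization-based robust estimators,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\end{thebibliography}

\section*{APPENDIX}

\subsection*{A. Proof of Theorems~\ref{thm:exact} and \ref{thm:error}}

\begin{proof}
This is the standard argument \cite[Ch.~4]{FR}. Let $(A,B,D)$ be feasible with $\norm{D}_{2,col}\le\norm{\bar D}_{2,col}$, and put $\Theta=[A-\bar A,B-\bar B]$. Then $-\Theta Z=D-\bar D\in\calD\ominus\calD$. Write $a=\norm{\Theta Z_S}_{2,col}$, $b=\norm{\Theta Z_{S^c}}_{2,col}$, and $\nu=\norm{\bar D_{S^c}}_{2,col}$. By the triangle inequality,
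\begin{equation*}
\norm{\bar D_S}_{2,col}+\nu\ge\norm{D}_{2,col}\ge\norm{\bar D_S}_{2,col}-a+b-\nu,
\end{equation*}
so $b-a\le2\nu$. In Theorem~\ref{thm:exact} we have $\nu=0$, so NSP forces $\Theta=0$ and hence $D=\bar D$. In Theorem~\ref{thm:error} we have $a\le cb$, so $b\le2\nu/(1-c)$ and
\begin{equation*}
\sigma_{\min}(Z)\norm{\Theta}_F\le\norm{\Theta Z}_F\le a+b\le2\,\frac{1+c}{1-c}\,\nu.\qedhere
\end{equation*}
\end{proof}

\subsection*{B. Proof of Lemma~\ref{lem:cert}}

\begin{proof}
By homogeneity, assume $\norm{\Theta}_F=1$. Taking Frobenius norms in the identity $|J|\,\Theta\Lambda=\sum_{t\in J}(\Theta z_t)s_t^\top-\Theta M$ gives
\begin{equation*}
|J|\,\sigma_{\min}(\Lambda)\le\sum_{t\in S^c}\norm{\Theta z_t}_2+\norm{M}_F.
\end{equation*}
The left side exceeds $Y$. Therefore
\begin{equation*}
c\sum_{t\in S^c}\norm{\Theta z_t}_2>\sum_{t\in S}\norm{z_t}_2\ge\sum_{t\in S}\norm{\Theta z_t}_2.\qedhere
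\end{equation*}
\end{proof}

\subsection*{C. Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $x_{t+1}=A_tx_t+B_tu_t+e_t$, where $(A_t,B_t)$ equals $(\bar A+P,\bar B+Q)$ for $t\in S$ and $(\bar A,\bar B)$ otherwise. The three terms are independent and the last two are centered, so
\begin{equation*}
\bE\norm{x_{t+1}}_2^2\le\alpha_{\max}^2\bE\norm{x_t}_2^2+m\sigma^2\beta_{\max}^2+n\epsilon^2.
\end{equation*}
By induction, $\bE\norm{x_t}_2^2\le K^2-m\sigma^2$. Hence $\bE\norm{z_t}_2^2\le K^2$ for all $t$.

Let $\calF_t$ be generated by $x_0,u_0,\dots,u_t,e_0,\dots,e_{t-1}$. For $t\ge1$, define the innovation and its normalized sign by
\begin{equation*}
w_t=(e_{t-1},u_t),\qquad s_t=\operatorname{sign}(w_t)/\sqrt q.
\end{equation*}
The vector $z_t-w_t$ is $\calF_{t-1}$-measurable. The vector $w_t$ is independent of $\calF_{t-1}$ and has independent centered Gaussian coordinates. In particular $\bE s_t=0$, and
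\begin{equation*}
\bE[z_ts_t^\top\mid\calF_{t-1}]=\bE[w_ts_t^\top]
=\sqrt{\frac2{\pi q}}\begin{bmatrix}\epsilon\mathbf I_n&0\\0&\sigma\mathbf I_m\end{bmatrix}=:\Lambda.
\end{equation*}
Here we used $\bE|g|=\sqrt{2/\pi}$ for $g\sim N(0,1)$. Note that $\sigma_{\min}(\Lambda)=\lambda$ and $\norm{s_t}_2\le1$.

Take $J=S^c\setminus\{0\}$ and $k=|J|$ in Lemma~\ref{lem:cert}. The summands of $M$ are martingale differences for $(\calF_t)$, hence orthogonal, and so
\begin{equation*}
\bE\norm{M}_F^2=\sum_{t\in J}\bigl(\bE\norm{z_ts_t^\top}_F^2-\norm{\Lambda}_F^2\bigr)\le kK^2.
\end{equation*}
The triangle inequality in $L^2$ gives $(\bE Y^2)^{1/2}\le K(\sqrt k+|S|/c)$. By Lemma~\ref{lem:cert} and Chebyshev's inequality, the probability that $Z$ is not $c$-NSP is at most
\begin{equation*}
\bP(Y\ge k\lambda)\le\frac{\bE Y^2}{k^2\lambda^2}\le\Bigl(\frac{\kappa}{\sqrt k}+\frac{\kappa|S|}{ck}\Bigr)^2.
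\end{equation*}
Since $|S^c|>N>8$, we have $k\ge|S^c|/2$. The choices of $N$ and $h$ then make each term in the parentheses at most $\sqrt\eta/2$.
\end{proof}

\end{document}
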